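# Sharp adaptive density estimation for symmetric distributions observed with admixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mixture of a known bounded pdf (the admixture) and an unknown symmetric pdf with unknown location and mixing probability $p$. We construct an asymptotically normal kernel estimate which has the variance found by Maiboroda and Sugakova, needs no smoothness of the admixture, and has a bias free of the admixture. We then find the exact local minimax MISE over Sobolev classes of smoothness $\beta\ge1$, on every interval where the symmetric pdf is positive. If the Euclidean parameters satisfy an identifiability and nondegeneracy condition, one data-driven estimate attains this risk for all $\beta$ and all such intervals. Exact results are also proved in several regimes with $p\asymp n^{-\alpha}$, including a sparse unimodal component with Gaussian admixture. For a one-sided admixture and an interval on which one tail is uncontaminated, ignorance of $p$ costs nothing if $\alpha<1/(2\beta+2)$ and changes the minimax rate if $1/(2\beta+2)<\alpha<1/2$.

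**Key words:** finite mixture model, symmetric distribution, asymptotic normality, Pinsker constant, rare component, MISE

## 1. Introduction

In screening studies, for instance of gene expression, the subjects of interest are mixed with background subjects whose distribution is known. Often they form only a small part of the sample. Bordes et al. (2006) describe such data as i.i.d. observations $\xi_1,\dots,\xi_n$ with the pdf

$$\psi(x)=pf(x-a)+(1-p)f_0(x). \tag{1}$$

The admixture pdf $f_0$ is given. The even pdf $f$ of the primary component, its location $a$ and the mixing probability $p\in(0,1)$ are unknown.

Bordes et al. (2006) estimate $f$ by subtracting the admixture from a kernel estimate of $\psi$. Sugakova (2010) proves asymptotic normality of a kernel estimate in this model. Maiboroda & Sugakova (2009, see also 2012) average the estimates obtained at $a+x$ and $a-x$ with data-driven weights. Their theorem 2 assumes twice continuously differentiable $f$ and $f_0$, finite second moments, and $\sqrt n$-consistent estimates of $a$ and $p$. It gives a normal limit with variance proportional to

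$$\sigma^2(x)=\frac{\Lambda(\psi(a+x),\psi(a-x))}{p^2},\qquad \Lambda(s,t)=\frac{st}{s+t},\quad\Lambda(0,0)=0. \tag{2}$$

This variance is the least among weighted means of the two estimates. The bias, however, contains $f_0''/p$ and depends on the weights. Their theorem therefore does not say which estimate has the least risk, and they leave the choice of bandwidth to rules of thumb.

We know of no minimax result for $f$ in model (1); see Xiang et al. (2019) for a survey. Rates without exact constants are known in related models. Butucea & Vandekerkhove (2014) treat two shifts of one symmetric pdf, Chagny et al. (2022) a known component without symmetry, and Liu & Gao (2019) unknown contamination.

In this paper the weights are attached to the observations before smoothing. This removes the admixture from the bias and gives a limit theorem under weaker assumptions. Our main results show that (2) governs the best risk of *all* estimates. Under the conditions of sections 3 and 4, the local minimax MISE on a symmetric set $J$, over a Sobolev class with parameters $\beta\ge1$ and $L$, is equivalent to

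$$R_n=\big((2\beta+1)L\big)^{\frac1{2\beta+1}}\left(\frac{\beta V_n}{\pi(\beta+1)n}\right)^{\frac{2\beta}{2\beta+1}},\qquad V_n=\int_J\sigma^2(x)\,dx. \tag{3}$$

It is attained without knowledge of $a$, $p$, $\beta$, $L$ or $J$. We allow $p\to0$. The overlap of the admixture with its mirror image then affects the rate as well as the constant, and the Euclidean parameters may cease to be negligible.

Several tools are borrowed. The optimal filter and the least favorable prior go back to Pinsker (1980). Priors built on small intervals and local bounds appear in Golubev & Nussbaum (1990) and Golubev (1991). The integrated variance enters the exact constant for heteroscedastic regression in Efromovich & Pinsker (1996). Our adaptation step is the linear aggregation of Rigollet & Tsybakov (2007), with their sample split and bandwidth grid, applied separately on small cells.

Section 2 contains the limit theorem and section 3 the general risk bounds. In section 4 we construct estimates of $a$ and $p$ and apply the bounds to four regimes. All proofs are in the Appendix.

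## 2. Asymptotic normality of the weighted estimate

Put $\ell=1/\log n$ and $m=\lfloor n\ell\rfloor$. Split the sample into parts $S_1,S_2,S_3$ of size $m$ and a main part $S_4$ of size $n-3m$. The *cells* are the sets $\{x:k\ell\le|x|<(k+1)\ell\}$ for integers $0\le k<\log^2n$, together with the complement of their union.

Let $\hat a$ and $\hat p\in[1/n,1]$ be estimates computed from $S_1$. For an even function $g\ge0$, regarded as a guess for $f$, define

$$u_g(y)=\hat pg(y)+(1-\hat p)f_0(\hat a+y),\qquad w_g(y)=\frac{u_g(-y)}{u_g(y)+u_g(-y)},$$

with $0/0=1/2$. For a bounded function $\varphi$ write $\varphi^s(y)=\varphi(y)+\varphi(-y)$. We estimate $\int\varphi f$ from a subsample $S$ by

$$\mu_{S,g}(\varphi)=\frac1{\hat p}\left[\frac1{|S|}\sum_{j\in S}(w_g\varphi^s)(\xi_j-\hat a)-(1-\hat p)\int(w_g\varphi^s)(y)f_0(\hat a+y)\,dy\right]. \tag{4}$$

Since $w_g(y)+w_g(-y)=1$, this is unbiased for every $g$ when $(\hat a,\hat p)=(a,p)$.

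The guess we use is a histogram $\tilde f$. On a bounded cell $C$ it equals $\mu_{S_2,0}(\mathbf 1_C)/|C|$ clipped to $[0,\log n]$, and on the unbounded cell it is zero. With $K_h=K(\cdot/h)/h$, the weighted kernel estimate is

$$\hat f_{K,h}(x)=\mu_{S_4,\tilde f}\big(K_h(x-\cdot)\big). \tag{5}$$

**Assumption A.** *$K$ is bounded and compactly supported, $\int K=1$ and $\int zK(z)dz=0$.*

Write $D=\int z^2K(z)dz$ and $d^2=\int K^2$.

**Assumption B.** *The pdf $f_0$ is bounded.*

**Theorem 1.** *Let $a,p,f$ be fixed, let assumptions A and B hold, and let $h=Hn^{-1/5}$ with $H>0$. Suppose that $|\hat a-a|+|\hat p-p|=o_p(n^{-2/5})$. Let $x_1,\dots,x_k$ be nonzero points with distinct absolute values. Suppose that $f$ is twice continuously differentiable near each $x_i$ and that $a\pm x_i$ are Lebesgue points of $f_0$. Then the vector $n^{2/5}(\hat f_{K,h}(x_i)-f(x_i))_{i=1}^k$ converges weakly to a vector of independent variables with the distributions*

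$$N\left(\frac{DH^2}2f''(x_i),\ \frac{d^2}H\sigma^2(x_i)\right).$$

The variance is that of theorem 2 in Maiboroda & Sugakova (2009), and the bias is that of an uncontaminated sample. No moments and no derivatives of $f_0$ or $K$ are needed. Any $\sqrt n$-consistent estimates of $a$ and $p$, applied to $S_1$, are accurate enough. At $x=0$ the two mirror points coincide, so this point must be excluded from both theorems.

## 3. Exact MISE optimization

From now on $a=a_n$ and $p=p_n$ may depend on $n$, while $f_0$ is fixed. Fix a set $J=\{x\in\mathbb R:j_1\le|x|\le j_2\}$ with $0\le j_1<j_2\le\infty$, and put

$$\|g\|_J^2=\int_Jg^2,\qquad \mathrm{MISE}_J[\hat f]=\mathsf E\|\hat f-f\|_J^2.$$

The usual MISE corresponds to $J=\mathbb R$.

Fix real numbers $\beta\ge1$ and $L>0$. Let $[g]_\beta^2=(2\pi)^{-1}\int|t|^{2\beta}|g^F(t)|^2dt$, where $g^F$ is the Fourier transform. Fix an even pdf $f_*$ with $[f_*]_\beta<\infty$. It is bounded and uniformly continuous, and *we assume throughout that it is positive on $J$*. The risk is maximized over the neighborhood

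$$\mathcal F_n=\{f\text{ is an even pdf}:\ [f-f_*]_\beta^2\le L,\ \|f-f_*\|_1\le\ell\}.$$

Define

$$\sigma_n^2(x;b)=p^{-2}\Lambda\big(pf_*(x)+(1-p)f_0(b+x),\ pf_*(x)+(1-p)f_0(b-x)\big).$$

Thus $\sigma_n^2(x):=\sigma_n^2(x;a)$ is (2) at $f=f_*$. Let $V_n=\int_J\sigma_n^2$, and let $R_n$ be given by (3). The peak level of the noise is measured by

$$W_n=\frac1p+\frac1{p^2}\sup_{|b-a|\le1}\ \sup_y\ \min\{f_0(b+y),f_0(b-y)\}.$$

**Assumption C.** *For some $c>0$ and some $\varepsilon_n=O(n^{-c})$,*
$$\sup_{f\in\mathcal F_n}\mathsf P\{|\hat a-a|+|\hat p/p-1|>\varepsilon_n\}=O(n^{-3}).$$

The next assumption says that the effective sample size grows polynomially and that the cells are fine enough to resolve $\sigma_n^2$. Let $J^+$ be the union of the cells that meet $J$. Let $s_C=|C|/\int_C\sigma_n^{-2}$ be the harmonic mean of $\sigma_n^2$ on a bounded cell $C\subset J$.

**Assumption D.**

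*(i) $V_n+W_n=O(n^{1-c})$ for some $c>0$.*

*(ii) $\sup_{|b-a|\le\ell}\int_{J^+}\sigma_n^2(x;b)dx\le(1+o(1))V_n$.*

*(iii) $\lim_{T\to\infty}\liminf_{n\to\infty}V_n^{-1}\sum_{C\subset J\cap[-T,T]}|C|s_C=1$.*

For fixed $a$ and $p$, assumption D follows from B. Both C and D are verified below for all the examples of section 4.

**Theorem 2.** *Under assumptions B and D,*
$$\inf_{\hat f}\sup_{f\in\mathcal F_n}\mathrm{MISE}_J[\hat f]\ge(1-o(1))R_n.$$
*The infimum is over all estimates, including those which use $a,p,f_*,\beta,L$ and $J$.*

To attain this bound, take the Fejér kernel $K^\circ(x)=(1-\cos x)/(\pi x^2)$. Take the bandwidths $h_k=(1+\ell)^{-k}$, $0\le k\le N$, where $N$ is the first integer with $h_N\le1/n$. For each cell $C$ let $(e_{C,i})_i$ be an $L_2$-orthonormal basis of the span of the functions $\hat f_{K^\circ,h_k}\mathbf 1_C$, $0\le k\le N$. The adaptive estimate is

$$\hat f_n=\sum_C\sum_i\mu_{S_3,\tilde f}(e_{C,i})\,e_{C,i}. \tag{6}$$

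It is even and does not involve $f_*,\beta,L$ or $J$.

**Theorem 3.** *Under assumptions B, C and D,*
$$\sup_{f\in\mathcal F_n}\big(\mathrm{MISE}_J[\hat f_n]\big)^{1/2}\le(1+o(1))R_n^{1/2}+O\Big(\varepsilon_n+\sqrt{W_n/n}\,\log^3n\Big).$$

## 4. Examples

**Example 1 (fixed parameters).** The parameters $a$ and $p$ are fixed and $f_0$ is any bounded pdf. Then $V_n$ does not depend on $n$.

**Example 2 (rare component with overlap).** The location $a$ is fixed and $p\asymp n^{-\alpha}$ with $0<\alpha<1/2$. The pdf $f_0$ is bounded and a.e. continuous, and $\kappa=\int_J\Lambda(f_0(a+x),f_0(a-x))dx>0$. Then $V_n\sim\kappa/p^2$.

**Example 3 (sparse component with Gaussian admixture).** Here $f_0\sim N(0,1)$, $J=\mathbb R$, and $f_*$ is strictly decreasing on $[0,\infty)$. We use the calibration of Donoho & Jin (2004) and Cai et al. (2007):
$$p=n^{-\alpha},\qquad a=\sqrt{2r\log n}.$$
We assume $0<\alpha<1$ and $r>\max(0,2\alpha-1)$. Then

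$$V_n\sim\begin{cases}n^\alpha/2,&r>\alpha,\\ n^\alpha,&r=\alpha,\\ \frac14\sqrt{\pi/(r\log n)}\;n^{2\alpha-r},&r<\alpha.\end{cases} \tag{7}$$

**Example 4 (rare component with one clean tail).** The pdf $f_0$ is bounded, is continuous and positive on $(-\infty,0]$, and vanishes on $(0,\infty)$. The location $a<0$ is fixed, $j_1>|a|$, and $p\asymp n^{-\alpha}$ with $0<\alpha<1/2$. Then $V_n\sim p^{-1}\int_Jf_*$.

We estimate $a$ and $p$ by minimizing a measure of asymmetry, following the idea of Bordes et al. (2006) and Bordes & Vandekerkhove (2010). Let $P_m$ be the empirical distribution of $S_1$ and $P_0$ the distribution of the admixture. For a signed measure $\nu$ and $t\ge0$ put
$$\Delta_b\nu(t)=\nu((b+t,\infty))-\nu((-\infty,b-t)).$$
Let $(\hat a,\hat p)$ minimize

$$\sup_{0\le t\le t_0}\big|\Delta_b\big(P_m-(1-q)P_0\big)(t)\big| \tag{8}$$

over $b$ in a finite $1/n$-net of a set $A$ and $q\in\{1/n,2/n,\dots,1\}$.

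In example 3 we take $t_0=1$ and $A=[\tilde a-1,\tilde a+1]$. Here $\tilde a$ maximizes

$$P_m(I_b)-P_0(I_b)-\sqrt{\gamma P_0(I_b)},\qquad I_b=[b-1,b+1],\quad\gamma=\frac{\log^3n}n, \tag{9}$$

over $b\in n^{-1}\mathbb Z\cap[0,\log n]$. In the other examples $t_0=\infty$ and $A$ is a given compact set containing $a$. Since model (1) is not always identifiable, these examples need one more condition.

**Assumption E.** *The pdf $f_0$ is not symmetric about any point of $A$. A function $f_*(\cdot-a)+sf_0$ with $s\ge-1$ is symmetric about $b\in A$ only if $(b,s)=(a,0)$. The functions $f_*$ and $\Delta_aP_0$ are linearly independent on $[0,\infty)$.*

For instance, E holds if $f_0\sim N(0,1)$, $f_*\sim N(0,4)$ and $0\notin A$. Indeed, distinct normal pdfs are linearly independent, and $0\ne\Delta_aP_0(t)=o(f_*(t))$ as $t\to\infty$. It also holds if $f_0(y)=e^y\mathbf 1\{y\le0\}$, $f_*$ is normal and $0\notin A$, because $f_0$ has a single jump and $\Delta_aP_0$ has a corner.

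**Theorem 4.** *In examples 1 and 2 under assumption E, and in example 3, the estimate defined by (6) and (8) satisfies*
$$\sup_{f\in\mathcal F_n}\mathrm{MISE}_J[\hat f_n]\ \sim\ \inf_{\hat f}\sup_{f\in\mathcal F_n}\mathrm{MISE}_J[\hat f]\ \sim\ R_n. \tag{10}$$
*If in example 3 one has $0<r<2\alpha-1$ instead, no estimate is consistent for all even pdfs $f$ with $[f-f_*]_\beta^2\le L$, even when $a$ and $p$ are known.*

So in these examples neither the Euclidean parameters nor the smoothness cost anything asymptotically. By (7), for $r>\alpha$ the risk depends on $n$ and $p$ only through $np$, the expected number of primary observations.

The last example shows that the remainder in theorem 3 cannot be dropped.

**Theorem 5.** *Consider example 4 under assumption E.*

*(a) If $\alpha<1/(2\beta+2)$, then (10) holds.*

*(b) If $1/(2\beta+2)<\alpha<1/2$, then for some $c>0$ and all large $n$*
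$$c\,n^{2\alpha-1}\le\inf_{\hat f}\sup\mathrm{MISE}_J[\hat f]\le\sup\mathrm{MISE}_J[\hat f_n]=O(n^{2\alpha-1}\log^6n).$$
*Here the suprema are over $f\in\mathcal F_n$ and the unknown $p\in[n^{-\alpha},2n^{-\alpha}]$, and the lower bound holds even if $a$ is known. If both $a$ and $p$ are known, the minimax risk has the polynomially smaller order $n^{-2\beta(1-\alpha)/(2\beta+1)}$.*

## 5. Conclusion

Weighting before smoothing makes the leading bias independent of the weights. The variance-optimal weights then lead to an estimate whose MISE is asymptotically optimal among all estimates. This holds for fixed identifiable and nondegenerate parameters, and in the rare-component regimes of theorems 4 and 5(a). In theorem 5(b) a logarithmic gap remains, and we have not found the exact constant there. All the results are asymptotic; small-sample behavior has not been studied.

## Appendix

The function $\Lambda(s,t)=\min_{0\le w\le1}(w^2s+(1-w)^2t)$ is homogeneous, nondecreasing and 1-Lipschitz in each argument. It lies between $\min(s,t)/2$ and $\min(s,t)$. Write $\delta=\hat a-a$ and
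$$\tau_g(y)=\hat p^{-2}\sum_\pm w_g(\pm y)^2\psi(\hat a\pm y).$$

**Lemma 1.** *Let $S$ be independent of $(\hat a,\hat p,g)$, and condition on the latter. Then $\mathsf E\mu_{S,g}(\varphi)=\int\varphi M_g$ for an even function $M_g$ with*

$$|M_g(y)-f(y)|\le\frac p{\hat p}\sum_\pm|f(y\pm\delta)-f(y)|+\Big|1-\frac p{\hat p}\Big|\Big(f(y)+\sum_\pm f_0(\hat a\pm y)\Big). \tag{11}$$

*The summand $\hat p^{-1}(w_g\varphi^s)(\xi_j-\hat a)$ has the second moment $\frac12\int(\varphi^s)^2\tau_g$. For all $y$ and all $s_+,s_-\ge0$,*

$$|\hat p^2\tau_g(y)-\Lambda(s_+,s_-)|\le\sum_\pm\big(|\psi(\hat a\pm y)-u_g(\pm y)|+|u_g(\pm y)-s_\pm|\big). \tag{12}$$

*Proof.* Take the expectation in (4) and substitute $-y$ for $y$ in the term containing $\varphi(-y)$. This gives
$$M_g(y)=\hat p^{-1}\sum_\pm w_g(\pm y)\big[pf(y\pm\delta)+(\hat p-p)f_0(\hat a\pm y)\big].$$
Now (11) follows from $w_g(y)+w_g(-y)=1$. The formula for the second moment holds because $\varphi^s$ is even. Finally, $\sum_\pm w_g(\pm y)^2u_g(\pm y)=\Lambda(u_g(y),u_g(-y))$. Together with $0\le w_g\le1$ and the Lipschitz property of $\Lambda$, this gives (12). □

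We use (12) together with the identity

$$\psi(\hat a+y)-u_g(y)=pf(y+\delta)-\hat pg(y)+(\hat p-p)f_0(\hat a+y). \tag{13}$$

**Proof of theorem 1.** Fix $x=x_i$. By (11), $M_g-f=o_p(n^{-2/5})$ uniformly in $g$ and uniformly near $x$. Hence the mean of $\hat f_{K,h}(x)$ given $S_1,S_2$ is
$$f(x)+Dh^2f''(x)/2+o_p(n^{-2/5}).$$

Let $U$ be an interval of length $O(h)$, centered at $x$, which contains the support of $K_h(x-\cdot)$. For large $n$ it meets at most two cells, and $\tau_0=O_p(1)$ on them. By lemma 1, the unclipped histogram on these cells has, given $S_1$, the mean $f(x)+o_p(1)$ and the variance $O_p(1/(m\ell))$. So $\sup_U|\tilde f-f(x)|=o_p(1)$.

Since $\delta=o_p(h)$ and $a\pm x$ are Lebesgue points,
$$h^{-1}\int_U|f_0(\hat a\pm y)-f_0(a\pm x)|dy=o_p(1).$$
Then (12) with $s_\pm=\psi(a\pm x)$ yields $h^{-1}\int_U|\tau_{\tilde f}(y)-\sigma^2(x)|dy=o_p(1)$.

For large $n$ the functions $K_h(x_i\pm\cdot)$, $1\le i\le k$, have disjoint supports. Hence the summands of $\hat f_{K,h}(x)$ have the conditional second moment $(d^2\sigma^2(x)+o_p(1))/h$. Also, the summands of one observation at different points $x_i$ have zero product. The summands have conditional means $O_p(1)$ and are bounded by $O_p(1/h)$, and $nh\to\infty$. The Lindeberg theorem, applied conditionally on $S_1,S_2$, completes the proof. □

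**Notation for theorems 2 and 3.** Define $h$ by

$$h^{2\beta+1}=\frac{\beta V_n}{\pi(\beta+1)(2\beta+1)Ln},\qquad\text{so that}\quad R_n=(2\beta+1)Lh^{2\beta}=\frac{\beta V_n}{\pi(\beta+1)nh}. \tag{14}$$

We have $V_n\ge(2p)^{-1}\int_Jf_*$. With D(i), this shows that $h\to0$ polynomially fast and that $1/h=O(n^{1/3})$.

For $f\in\mathcal F_n$ and any $B>0$, the Cauchy–Schwarz inequality gives $\int|(f-f_*)^F|\le2B\ell+O(B^{1/2-\beta})$. From this and Plancherel's identity, uniformly over $\mathcal F_n$,

$$\|f-f_*\|_\infty\to0,\qquad\|f\|_2+\|f'\|_2=O(1). \tag{15}$$

**Proof of theorem 2.** Fix $T$ and $\eta\in(0,1)$; constants may depend on them. Only the cells $C\subset J\cap[-T,T]$ are used. Put $\underline V=\sum_C2\ell s_C$. A harmonic mean does not exceed the arithmetic mean, so $\underline V\le V_n$.

*The prior.* Take $\zeta\in C^\infty$ supported in $(0,1)$ with $\sum_{j\in\mathbb Z}\zeta^2(x+j(1-\eta))\equiv1$. Put $\ell'=(1-\eta)\ell$, and consider the frequencies $v\in(2\pi/\ell')\mathbb N$ with $\eta\le hv<1$. To a cell $C=\{k\ell\le|x|<(k+1)\ell\}$ and a frequency $v$ attach the pair of even functions
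$$\ell'^{-1/2}\zeta(|x|/\ell-k)\cos(v|x|),\qquad\ell'^{-1/2}\zeta(|x|/\ell-k)\sin(v|x|).$$
Denote all these functions by $\phi_i$ and their frequencies by $v_i$. There are $O(1/h)$ of them. Periodization with the period $\ell'$ shows that they are orthonormal.

Let $\theta_i=t_iZ_i$, where
$$t_i^2=\frac{2s_C}n\big((hv_i)^{-\beta}-1\big).$$
The $Z_i$ are i.i.d. with a compactly supported $C^1$ density, $\mathsf EZ_i^2\le1$, and Fisher information at most $1/(1-\eta)$. A smoothly truncated and rescaled normal density has these properties. Put
$$g_\theta=\sum_i\theta_i\phi_i,\qquad c_i=\int\phi_i,\qquad f_\theta=\Big(1-\sum_ic_i\theta_i\Big)f_*+g_\theta.$$

The product $\ell v_i$ grows polynomially. Repeated integration by parts therefore shows that $c_i$ and $\sum c_i\theta_i$ are uniformly smaller than any power of $1/n$. Each cell carries $O(\ell/h)$ functions and $2\ell s_C\le V_n$, so
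$$\|g_\theta\|_\infty=O\big(h^{-1}\sqrt{V_n/n}\big)=O(h^{\beta-1/2}).$$
The pdf $f_*$ is bounded away from zero on $J\cap[-T,T]$. Thus, for large $n$ and every $\theta$, the function $f_\theta=(1+o(1))f_*$ is an even pdf with $\|f_\theta-f_*\|_1\le\ell$.

*The Sobolev constraint.* Let $\mathcal D$ be the Fourier multiplier $|t|^\beta$. Each $\phi_i$ is a sum of four smooth bumps of width $\ell$, modulated by $e^{\pm iv_ix}$. The inequality $\big||v+t|^\beta-v^\beta\big|=O(v^{\beta-1}|t|+|t|^\beta)$ gives
$$\|\mathcal D\phi_i-v_i^\beta\phi_i\|_2=O(v_i^\beta h/\ell).$$
By orthonormality and the Cauchy–Schwarz inequality,
$$[g_\theta]_\beta\le\big(1+O(h^{1/2}/\ell)\big)\Big(\sum_i\theta_i^2v_i^{2\beta}\Big)^{1/2}.$$
A Riemann sum and (14) give
$$\sum_it_i^2v_i^{2\beta}=\frac{(1-\eta)\underline V}{\pi nh^{2\beta+1}}\Big(\int_\eta^1(z^\beta-z^{2\beta})dz+o(1)\Big)\le(1-\eta+o(1))L.$$
Each term of this sum is $O(h/\ell)$, so the variance of $\sum\theta_i^2v_i^{2\beta}$ tends to zero. Hence $\mathsf P\{f_\theta\notin\mathcal F_n\}\to0$.

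*Reduction to a Bayes risk.* Given an estimate $\hat f$, let $\hat\theta_i$ be $\int(\hat f-f_*)\phi_i$ clipped to the range of $\theta_i$. By Bessel's inequality, $|\hat\theta-\theta|\le\|\hat f-f_\theta\|_J+O(1/n)$. Moreover, we always have $|\hat\theta-\theta|^2=O(\sum t_i^2)=O(R_n)$. Therefore

$$\big(\mathsf E|\hat\theta-\theta|^2\big)^{1/2}\le\sup_{f\in\mathcal F_n}\big(\mathrm{MISE}_J[\hat f]\big)^{1/2}+o(R_n^{1/2}). \tag{16}$$

*The Bayes risk.* Let $\psi_\theta$ and $\psi_*$ be the pdf (1) with $f=f_\theta$ and $f=f_*$. Then $\psi_\theta$ is affine in $\theta$, and $\psi_\theta=(1+o(1))\psi_*$ uniformly. The information on $\theta_i$ in one observation is
$$p^2\int\frac{(\phi_i(y)-c_if_*(y))^2}{\psi_\theta(a+y)}\,dy.$$
We have
$$p^2\int\frac{\phi_i^2(y)}{\psi_*(a+y)}dy=\frac12\int\phi_i^2\sigma_n^{-2},\qquad p^2\int\frac{f_*^2(y)}{\psi_*(a+y)}dy\le1,\qquad c_i^2=o(1/s_C).$$
The squares of the two functions of a pair add up to at most $\mathbf 1_C/\ell'$. So their two informations, each maximized over $\theta$, add up to at most $(1+o(1))/((1-\eta)s_C)$.

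We now use the van Trees inequality (Gill & Levit, 1995). If a regular scalar model has information at most $I$, and a compactly supported $C^1$ prior has information $I_0$, then the quadratic Bayes risk is at least $1/(I+I_0)$. Apply this to each coordinate conditionally on the others, and use $1/x+1/y\ge4/(x+y)$. The risk of a pair is at least
$$\frac{4(1-\eta-o(1))}{n/s_C+2/t_i^2}=(1-\eta-o(1))\frac{4s_C}n\big(1-(hv_i)^\beta\big).$$
Summing over the pairs, we obtain
$$\mathsf E|\hat\theta-\theta|^2\ge\big((1-\eta)^2-o(1)\big)\frac{\underline V}{\pi nh}\int_\eta^1(1-z^\beta)dz.$$
Divide by $R_n$ and let $n\to\infty$, then $T\to\infty$ and $\eta\to0$. By D(iii), (14) and (16), the theorem follows. □

**Proof of theorem 3.** All bounds are uniform over $\mathcal F_n$. Until the last step we condition on $S_1$ and assume that $|\delta|+|\hat p/p-1|\le\varepsilon_n$. Write $M=M_{\tilde f}$ and $\tau=\tau_{\tilde f}$.

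*The weights.* By (11), (15) and the continuity of shifts of $f_*$ in $L_1$, for every $g$,

$$\|M_g-f\|_2=O(\varepsilon_n),\qquad\|M_g-f_*\|_1=o(1). \tag{17}$$

If $0\le g\le\log n$, then (12) with $s_\pm=u_g(\pm y)$ and (13) give $\hat p^2\tau_g(y)\le\min_\pm f_0(\hat a\pm y)+O(p\log n)$. Thus

$$\|\tau_g\|_\infty=O(W_n\log n). \tag{18}$$

By lemma 1, the expected $L_1$ distance between the unclipped histogram and its mean is at most $\sum_C(2|C|\|\tau_0\|_\infty/m)^{1/2}$, the sum being over the bounded cells. This is $o(1)$ by D(i). The mean consists of the cell averages of $M_0$, and it tends to $f_*$ in $L_1$ by (17). Clipping does not increase the distance to $f_*$ for large $n$. So $\mathsf E\|\tilde f-f_*\|_1=o(1)$.

Now integrate (12) with $s_\pm=pf_*(y)+(1-p)f_0(\hat a\pm y)$. By (13), the right side has the integral $O(p\|\tilde f-f_*\|_1)+o(p)$. Since $1/p=O(V_n)$, assumption D(ii) gives

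$$\mathsf E\int_{J^+}\tau\le(1+o(1))V_n. \tag{19}$$

*A comparison kernel.* Fix $\eta\in(0,1)$ and put $\lambda(t)=\min\{1,(1+\eta-|t|^\beta)_+\}$. Let $\lambda_n$ be its piecewise linear interpolant with the knots $0$ and $\pm h/h_k$, extended by zero. Note that $h/h_0\to0$ and $h/h_N\to\infty$. Define $Q$ by $Q^F=\lambda_n$.

The Fourier transforms $(1-h_k|t|)_+$ of the kernels $K^\circ_{h_k}$ span all continuous even functions which are piecewise linear with the knots $0,\pm1/h_k$ and vanish for $|t|\ge1/h_N$. Hence $\hat f_{Q,h}$ is a linear combination of the estimates $\hat f_{K^\circ,h_k}$.

The supports of $\lambda_n$ and the total variations of $\lambda_n'$ are bounded. So $|Q(x)|\le B_\eta/(1+x^2)$ for a constant $B_\eta$. Also $\lambda_n\to\lambda$ uniformly, $0\le\lambda_n\le1$, and
$$1-\lambda_n(t)\le(1+o(1))|t|^\beta\,\mathbf 1\{|t|\ge\eta/2\}.$$
Apply Plancherel's identity separately to $f-f_*$ and to the fixed function $f_*$. The latter contributes only $o(h^\beta)$, so

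$$\|Q_h*f-f\|_2\le(\sqrt L+o(1))h^\beta. \tag{20}$$

Since $0\le\lambda_n\le1$, replacing $f$ by $M$ in (20) adds at most $\|M-f\|_2=O(\varepsilon_n)$.

Given $S_1,S_2$, the estimate $\hat f_{Q,h}$ has the mean $Q_h*M$. By lemma 1,
$$|S_4|\int_{J^+}\operatorname{Var}\hat f_{Q,h}(x)\,dx\le\int_{J^+}\!\int\big[Q_h(x-y)^2+|Q_h(x-y)Q_h(x+y)|\big]\tau(y)\,dy\,dx.$$
The first term with $y\in J^+$ contributes at most $h^{-1}\|Q\|_2^2\int_{J^+}\tau$. The set $J^+$ consists of at most two intervals, so the first term with $y\notin J^+$ contributes at most $2\|\tau\|_\infty\int|z|Q^2(z)dz$. The second term contributes at most $\|\tau\|_\infty\|Q\|_1^2/2$. By (18) and (19), the expected integrated variance is at most

$$(1+o(1))\frac{V_n}{2\pi nh}\int\lambda^2+o\Big(\frac{W_n\log^6n}n\Big). \tag{21}$$

*Aggregation.* Condition on everything except $S_3$. The mean of $\hat f_n\mathbf 1_C$ is the orthogonal projection of $M\mathbf 1_C$ onto a space containing $\hat f_{Q,h}\mathbf 1_C$. Each $e_{C,i}$ is even, so its coefficient has the variance at most $2\|\tau\|_\infty/m$. There are $O(\log^4n)$ coefficients. By (18),

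$$\mathsf E\|\hat f_n-M\|_{J^+}^2\le\mathsf E\|\hat f_{Q,h}-M\|_{J^+}^2+O(W_n\log^6n/n). \tag{22}$$

As $\eta\to0$,
$$\frac1{2\pi}\int\lambda^2\to\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)}.$$
By (14), the main term of (21) then becomes $2\beta Lh^{2\beta}$. Adding the squared bias $Lh^{2\beta}$ gives $R_n$. The constants in (17) and (22) do not depend on $\eta$, so (17) and (20)–(22) prove the required bound on our event.

*The exceptional event.* Since $\hat p\ge1/n$, we always have $\|M\|_2^2+\|\tau\|_\infty=O(n^2)$. The projection argument above then bounds the conditional risk by $O(n^2)$. By assumption C, the exceptional event adds $O(1/n)=O(W_n/n)$ to the risk. □

**Lemma 2.** *In examples 1–4 assumption D holds, and $V_n$ has the stated asymptotics.*

*Proof.* Write $J_T=J\cap[-T,T]$, and let $C(x)$ be the cell containing $x$.

*Examples 1 and 2.* Put $\Lambda_0(x)=\Lambda(f_0(a+x),f_0(a-x))$. In example 2 the Lipschitz property gives $p^2\sigma_n^2\to\Lambda_0$ in $L_1$, so $V_n\sim\kappa/p^2$. In both examples $V_n\asymp p^{-2}$ and $W_n=O(p^{-2})$, which gives (i). Next, $p^2\sigma_n^2$ is bounded, $|J^+\setminus J|\to0$, and
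$$p^2\int|\sigma_n^2(x;b)-\sigma_n^2(x)|dx\le2\|f_0(\cdot+b-a)-f_0\|_1.$$
This gives (ii).

In example 1 the function $\sigma_n^{-2}$ does not depend on $n$ and is bounded on $J_T$. By the Lebesgue differentiation theorem, $s_{C(x)}\to\sigma_n^2(x)$ a.e. on $J_T$. In example 2 we have $p^2\sigma_n^2\ge(1-p)\Lambda_0$, so $\liminf p^2s_{C(x)}\ge\Lambda_0(x)$ at the continuity points of $\Lambda_0$ inside $J_T$. In both cases Fatou's lemma gives (iii).

*Example 3.* With $z_n=(1-p)n^{\alpha-r}/\sqrt{2\pi}$,
$$p\sigma_n^2(x)=\Lambda\big(f_*(x)+z_ne^{-ax-x^2/2},\ f_*(x)+z_ne^{ax-x^2/2}\big).$$
For $r\ge\alpha$ this is dominated by $f_*(x)+e^{-x^2/2}$. It tends a.e. to $f_*/2$ if $r>\alpha$ and to $f_*$ if $r=\alpha$. For $r<\alpha$ it differs by at most $2f_*$ from $z_ne^{-x^2/2}/(2\cosh ax)$, whose integral is equivalent to $\pi z_n/(2a)\to\infty$. This proves (7). Since $W_n=p^{-1}+p^{-2}f_0(a-1)=n^{o(1)}V_n$, condition (i) holds.

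For $b>0$, the function $p^2\sigma_n^2(x;b)$ is within a factor 2 of $pf_*(x)+(1-p)f_0(b+|x|)$. Hence, for $T\ge2$ and $|b-a|\le\ell$,
$$\int_{|x|>T}\sigma_n^2(x;b)dx\le\Big(2\int_{|x|>T}f_*+o(1)\Big)V_n.$$
Since $a\ell\to0$, we also have $\sigma_n^2(y;b)/\sigma_n^2(x)\to1$ uniformly over $|x|\le T$, $|y-x|\le\ell$ and $|b-a|\le\ell$. These two facts give (ii) and (iii).

*Example 4.* For large $n$, $x\in J^+$ and $|b-a|\le\ell$ we have $f_0(b+|x|)=0$. Hence $p\sigma_n^2(x;b)\le f_*(x)$. On $J_T$ the function $f_0(a-|x|)$ is bounded away from zero, so $p\sigma_n^2\to f_*$ uniformly there. This gives the asymptotics of $V_n$, as well as (ii) and (iii). Condition (i) follows from $W_n=O(p^{-2})$. □

**Lemma 3.** *The estimates (8) satisfy assumption C. In examples 1, 2 and 4, under assumption E, one can take $\varepsilon_n=O(\sqrt\gamma/p)$. In example 3 one can take $\varepsilon_n^2=n^{-1+o(1)}V_n$.*

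*Proof.* Let $P$ and $G$ be the distributions with the pdfs $\psi$ and $f(\cdot-a)$. Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of $P$ of orders $k/n$, and approximate other intervals from inside and outside. With probability $1-O(n^{-3})$ we get

$$|P_m(I)-P(I)|\le\sqrt{\gamma P(I)}+\gamma\quad\text{for all intervals }I. \tag{23}$$

We work on this event and put $s=\hat p/p-1$. Note that $P-(1-\hat p)P_0=p(G+sP_0)$ and

$$\Delta_{\hat a}G(t)=-\int_0^\delta\big(f(z+t)+f(z-t)\big)dz. \tag{24}$$

*Examples 1, 2 and 4.* Compare (8) with its value at the grid point nearest to $(a,p)$. By (23),
$$\|\Delta_{\hat a}(G+sP_0)\|_\infty=O(\sqrt\gamma/p)=o(1).$$
By assumption E, $\min_{b\in A}\|\Delta_bP_0\|_\infty>0$, so $s$ is bounded. Compactness and the second condition of E now give $(\delta,s)\to0$ uniformly. By (15) and (24), uniformly in $t\ge0$,
$$\Delta_{\hat a}(G+sP_0)=-2\delta f_*+s\Delta_aP_0+o(|\delta|+|s|).$$
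Linear independence yields $|\delta|+|s|=O(\sqrt\gamma/p)$.

*Example 3.* By (23) and $P\le P_0+pG$, the criterion (9) is at most $p(G(I_b)+o(1))$, uniformly in $b$. At the grid point nearest to $a$ it is at least $p(G(I_a)-o(1))$, because there $P_0(I_b)=n^{-r+o(1)}$ and $r>2\alpha-1$. The function $z\mapsto\int_{z-1}^{z+1}f_*$ is strictly decreasing in $|z|$. So $\tilde a-a\to0$ uniformly.

The measure $P_m-P$ has total mass zero. The random error in (8) can therefore be written in terms of half-lines contained in $[a-3,\infty)$. Comparison with the grid point nearest to $(a,p)$ gives
$$\sup_{0\le t\le1}|\Delta_{\hat a}(G+sP_0)(t)|=O(\rho_n),\qquad\rho_n^2=\frac{\gamma\,\big(p+P_0([a-3,\infty))\big)}{p^2}=n^{-1+o(1)}V_n.$$
Here $\Delta_{\hat a}P_0(t)\to-1$ uniformly on $[0,1]$. Taking $t=0$ gives $|s|=O(|\delta|+\rho_n)$. Subtracting the values at $t=1$ and $t=0$ gives
$$\int_0^\delta\big(2f(z)-f(z+1)-f(z-1)\big)dz=O(\rho_n)+o(|s|).$$

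For $f=f_*$ the left side equals $\int_0^1(f_*(\delta-z)-f_*(\delta+z))dz$. It vanishes only at $\delta=0$ and has a positive derivative there. By (15), for large $n$ its absolute value is at least $c|\delta|$ for all $f\in\mathcal F_n$ and $|\delta|\le2$. Thus $|\delta|+|s|=O(\rho_n)$. □

**Proof of theorem 4.** By lemmas 2 and 3, theorems 2 and 3 apply, and
$$\varepsilon_n^2+W_n\log^6n/n\le n^{o(1)}V_n/n.$$
This is $o(R_n)$, because $V_n/n\to0$ polynomially fast. So (10) holds.

Now let $0<r<2\alpha-1$ in example 3. Take a fixed smooth even $g\ne0$ supported in $[-1,1]$ with $\int g=0$, so small that $f_*+g\ge0$ and $[g]_\beta^2\le L$. The $\chi^2$ divergence between the pdfs (1) for $f_*+g$ and $f_*$ is
$$O\big(p^2/f_0(a+1)\big)=n^{r-2\alpha+o(1)}=o(1/n).$$
The total variation distance between the distributions of the two samples tends to zero, so no estimate is consistent for both. □

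**Proof of theorem 5.** By lemmas 2 and 3, theorems 2 and 3 apply to every sequence $p\asymp n^{-\alpha}$. Here $R_n\asymp n^{-2\beta(1-\alpha)/(2\beta+1)}$, and the squared remainder in theorem 3 is $O(n^{2\alpha-1}\log^6n)$. It is $o(R_n)$ if $\alpha<1/(2\beta+2)$, and it dominates $R_n$ if $\alpha>1/(2\beta+2)$. This proves (a) and the upper bound in (b).

For the lower bound put $p=n^{-\alpha}$ and $z=1/(p\sqrt n)$. Let $g$ be a smooth even pdf supported in $[-|a|/2,|a|/2]$. Compare $(p,f_*)$ with
$$p_1=p(1+z),\qquad f_1=\frac{f_*+zg}{1+z}.$$
For large $n$ we have $p_1\le2p$ and $f_1\in\mathcal F_n$. The two pdfs (1) differ by $pz(g(\cdot-a)-f_0)$. The pdf $f_0$ is bounded away from zero on the support of $g(\cdot-a)$, so their $\chi^2$ divergence is $O(p^2z^2)=O(1/n)$.

The $\chi^2$ divergence between the two samples is thus bounded. Hence the sum of the error probabilities of any test between them is bounded away from zero (Tsybakov, 2009, theorem 2.2). Since $g=0$ on $J$, we have $\|f_1-f_*\|_J^2\asymp z^2=n^{2\alpha-1}$. The lower bound follows.

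Finally, let $a$ and $p$ be known. Use the estimate $p^{-1}\hat\psi(a+|x|)$, where $\hat\psi$ is the ordinary kernel estimate with the bandwidth (14) and a bounded compactly supported kernel of order at least $\beta$. For $x\in J$ and large $n$ its window lies in $(0,\infty)$, where $\psi=pf(\cdot-a)$. Its risk is therefore $O(h^{2\beta}+1/(nph))=O(R_n)$. By theorem 2 this order is optimal. □
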